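# Instance-Optimal Compressive Distilled Sensing: Matching Error Bounds for Every Signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive distilled sensing recovers an $s$-sparse vector in $\mathbb R^n$ from $O(s\log n)$ adaptive noisy measurements with squared error $O(s\sigma^2\log\log\log n)$, or $O(s\sigma^2)$ for stronger signals. The guarantee requires the vector to be very sparse, positive, and of bounded dynamic range. This paper removes these assumptions and determines the attainable error signal by signal. One procedure, with $O(s\log(en/s))$ measurements and the same sensing energy, estimates every $x\in\mathbb R^n$ with mean squared error at most a constant times $\sum_i x_i^2e^{-(1-\epsilon)x_i^2/2\sigma^2}+\sigma^2(k^2+1)/n$ plus the squared error of the best $s$-term approximation, where $k$ counts the entries above the noise level. A lower bound of the same form, with $1+\epsilon$ in the exponent, holds around every signal, even for procedures that know its amplitude profile. In particular, the optimal error falls exponentially in the SNR $\mu^2$, with exponent $1/2$, until it reaches order $s^2\sigma^2/n$ at $\mu^2\approx2\log(n/s)$.**

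## I. Introduction

Suppose that an unknown $x\in\mathbb R^n$ is observed through

$$y=Ax+w,\qquad \mathbb E\|A\|_F^2\le n, \tag{1}$$

where $A$ has at most $m$ rows and $w$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, with $\sigma>0$ known. An adaptive *procedure* chooses each row of $A$ from earlier observations and private randomness, obeys the energy budget in (1) for every $x$, and returns an estimate $\hat x$.

Without adaptivity, $O(s\log n)$ measurements and the Dantzig selector give, for $s$-sparse $x$, an error of order

$$\log n\,\Big(\sigma^2+\sum_i\min\{x_i^2,\sigma^2\}\Big) \tag{2}$$

with high probability [2]. The logarithm is unavoidable even when $A$ is the identity [3].

Haupt, Baraniuk, Castro and Nowak [1] showed that adaptivity can reduce this penalty. Their *compressive distilled sensing* (CDS) takes $O(s\log n)$ measurements in $O(\log\log n)$ rounds. Their theorem assumes that $s=n^{\beta/\log\log n}$ and that the nonzero entries lie in $[\sigma\mu,D\sigma\mu]$ for a fixed $D$. It has three cases:

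1. For $\mu^2\gtrsim\log n/\log\log n$, the error is $O(s\sigma^2)$ with probability $1-O(n^{-c/\log\log n})$.
2. For smaller $\mu^2\gtrsim\log\log\log n$, it is $O(s\sigma^2)$ with probability $1-O(e^{-c\mu^2})$.
3. For weaker signals, it is $O(s\sigma^2\log\log\log n)$ with probability $1-O(n^{-c})$.

Later procedures mostly target the support [4]–[6]. The closest is that of Malloy and Nowak [6], which finds the support of a nonnegative signal from $2s\log_2(n/s)$ measurements with failure probability at most $8se^{-\mu^2/20}$. For support recovery, the exponent $\mu^2/2$ cannot be improved, and it is attained by uncompressed sequential tests of the individual coordinates [9], [10].

For estimation, two extremes are known. Arias-Castro, Candès and Davenport [7] proved that every procedure has error $\Omega(s\sigma^2)$ on some $s$-sparse signal. When a signal is strong enough for its support to be found, the error can drop to order $s^2\sigma^2/n$ [7], [8]. Intermediate SNRs have been analyzed for two-stage uncompressed sampling under a known prior [11]. Approximately sparse vectors are treated in [12] with $O(s\log\log(n/s))$ measurements, but without measurement noise or an energy budget.

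We determine the error between the two extremes, for arbitrary signals and with compressive measurements. Write $\|\cdot\|$ for the Euclidean norm and $x_{[s]}$ for $x$ with all but its $s$ largest entries in magnitude set to zero. Define

$$t_s(x)=\|x-x_{[s]}\|,\qquad k(x)=\#\{i:|x_i|>\sigma\},$$

$$\Psi_a(x)=\sum_{i=1}^n x_i^2\exp\Big(-\frac{a\,x_i^2}{2\sigma^2}\Big)+\frac{\sigma^2k(x)^2}{n}.$$

The first part of $\Psi_a$ is the cost of overlooking entries. The second is the cost of sharing the budget among the entries that are found. Our results show that $\Psi_a(x)$, with $a$ arbitrarily close to $1$, is both achievable and unavoidable.

Section II presents the procedure and Section III states the upper and lower bounds. Section IV discusses consequences and remaining gaps. The Appendix contains the proofs.

## II. Distillation with Re-entry

Two requirements compete. To miss an entry of size $\sigma\mu$ with probability only about $e^{-\mu^2/2}$, nearly the whole budget must be spent before any index is discarded for good. But a single screening at this precision cannot reduce the candidates to $O(s)$ without losing entries of moderate size. Further rounds are needed, and they have little energy and few rows.

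We resolve this by spending most of the budget on one *ranking* of the coordinates and consulting it in every later round. An index is dropped in a round only if it both ranks poorly and fails that round's cheap test. Since the test uses fresh randomness, the two failure probabilities multiply. The ranking supplies the sharp exponent, and the test pays for the shortening of the list.

The other components are known. Repeated refinement comes from [1], which also suggests using sparse reconstruction to remove the dependence on dynamic range. Sparse sketches were used for refinement in [4]. Our pilot estimate is iterative hard thresholding [14] with random column signs, as in [16]. The ranking statistic is a debiased estimate in the sense of [17], [18]. The cheap test is CountSketch [19].

We use three measurement operations.

*Restricted isometry.* For $6s\le n$ there is a matrix $\Phi$ with $O(s\log(en/s))$ rows and unit-norm columns such that $\frac34\|u\|^2\le\|\Phi u\|^2\le\frac54\|u\|^2$ for all $3s$-sparse $u$. A normalized random sign matrix has this property with positive probability [13]. Fix one such $\Phi$.

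*Sampling $x_i$ at precision $\gamma$.* Measure with the row $\sqrt\gamma\,e_i^T$ and divide the result by $\sqrt\gamma$. This costs energy $\gamma$.

*A sketch of depth $d$ on a set $\mathcal I$.* Independently give each $i\in\mathcal I$ a uniform sign and a uniform bucket among $60s$. For each bucket, measure with the row that equals $\sqrt\lambda$ times the signs on that bucket and is zero elsewhere. Estimate $x_i$ by its sign times its bucket's reading, divided by $\sqrt\lambda$. Repeat independently $d$ times, and let $W_i$ be a median of the $d$ estimates. This takes $60sd$ rows and energy $\lambda d|\mathcal I|$.

---

**Algorithm 1: Distillation with re-entry.** Ties are broken by index.

1. **Pilot.** Let $B$ be $\Phi$ with its columns multiplied by independent uniform signs. Measure with $\sqrt\eta B$ and divide by $\sqrt\eta$ to get $y$. Starting from $u^0=0$, iterate
$$u^{h+1}=\big(u^h+B^T(y-Bu^h)\big)_{[s]}.$$
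Set $\tilde x=u^h$ for the least $h\ge1$ with $\|u^1\|\le2^h\sigma$.

2. **Ranking.** Let $G$ be $m_1\times n$ with i.i.d. uniform entries $\pm m_1^{-1/2}$. Measure with $\sqrt{\gamma_0}\,G$ and divide by $\sqrt{\gamma_0}$ to get $y'$. Put
$$r=y'-G\tilde x,\qquad Z=\tilde x+G^Tr.$$
Let $\mathcal T(N)$ be the set of the $N$ indices with largest $|Z_i|$.

3. **Distillation.** Set $\mathcal I^{(0)}=\{1,\dots,n\}$. For $j=1,\dots,J$, take a sketch of depth $d_j$ on $\mathcal I^{(j-1)}$. Let $\mathcal W^{(j)}$ be the set of its $N_j$ indices with largest $|W_i|$, and set
$$\mathcal I^{(j)}=\mathcal W^{(j)}\cup\mathcal T(N_j).$$
Finally, put $\mathcal U^{(0)}=\mathcal I^{(J)}\cup\operatorname{supp}\tilde x$.

4. **Pruning.** For $l=1,2,\dots$, sample each index of $\mathcal U^{(l-1)}$ at precision $\gamma_l=12(3/2)^l$. Let $\mathcal U^{(l)}$ contain those whose sample exceeds $2\sigma$ in magnitude. Stop, with $\hat{\mathcal S}=\mathcal U^{(l)}$, as soon as $|\mathcal U^{(l)}|>|\mathcal U^{(l-1)}|/2$ or $\gamma_l\ge2\log n$.

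5. **Output.** For $i\in\hat{\mathcal S}$, let $\hat x_i$ be a fresh sample at precision $\eta n/|\hat{\mathcal S}|$. Set $\hat x_i=0$ elsewhere.

---

## III. Main Results

Given $\epsilon\in(0,1)$, the parameters are

$$\eta=\frac{\epsilon}{10},\qquad p=\Big\lceil\frac{100}{\eta^2}\Big\rceil,\qquad L=\log\frac{en}{s},\qquad \gamma_0=1-4\eta,\qquad \lambda=\frac{\eta}{144(p+1)^2},$$

$$m_1=\Big\lceil\frac{7000p^2sL}{\eta}\Big\rceil,\qquad J=\lceil\log_2L\rceil,\qquad d_j=3(p+1)2^j,\qquad N_j=\max\{\lceil ne^{-2^j}\rceil,6ps\}.$$

Algorithm 1 is used when $936ps\le\eta n$. For larger $s$, Steps 1–3 are replaced by one round of direct sampling, described in the proof. The parameter $s$ sets the number of measurements and need not be the sparsity of $x$.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following holds for all $1\le s\le n$. The procedure takes at most $C_\epsilon s\log(en/s)$ measurements in $O(\log\log n)$ rounds, always satisfies $\|A\|_F^2\le n$, and for every $x\in\mathbb R^n$,*

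$$\mathbb E\|\hat x-x\|^2\le C_\epsilon\Big(\Psi_{1-\epsilon}(x)+t_s(x)^2+\frac{\sigma^2}{n}\Big). \tag{3}$$

No lower bound can hold at a single point, since a procedure may simply output that point. We therefore use a class of signals with the same profile. For $D>1$, let $\mathcal N_D(x)$ consist of the vectors obtained by permuting the entries of $x$ and multiplying each by a factor in $\{0\}\cup[1,D]$. If $x$ has $s$ entries equal to $\sigma\mu$ and the rest zero, this is the class of [1], with at most $s$ nonzero entries.

**Theorem 2.** *For each $\epsilon\in(0,1)$ and $D>1$ there is $c_{\epsilon,D}>0$ such that, for every $x\in\mathbb R^n$, every $m\ge1$ and every procedure with at most $m$ measurements,*

$$\sup_{x'\in\mathcal N_D(x)}\mathbb E_{x'}\|\hat x-x'\|^2\ge c_{\epsilon,D}\big(\Psi_{1+\epsilon}(x)+t_{2m}(x)^2\big).$$

*The procedure may depend on $x$. Here $t_{2m}(x)=0$ if $2m\ge n$.*

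Let $\mathcal R_D(x)$ be the infimum of the left side over all procedures, with any number of measurements.

**Corollary 1** (Instance optimality)**.** *If $\|x\|^2\ge\sigma^2/n$, then*

$$c_{\epsilon,D}\Psi_{1+\epsilon}(x)\le\mathcal R_D(x)\le C_{\epsilon,D}\Psi_{1-\epsilon}(x).$$

*The procedure of Theorem 1 attains the upper bound simultaneously for all such $x$ that are $s$-sparse.*

Scaling the budget is equivalent to scaling $\sigma^{-2}$. Thus, up to a constant factor in error, knowledge of the profile and an unlimited number of measurements are together worth only an arbitrarily small fraction of the energy.

**Corollary 2** (Dependence on SNR)**.** *For each $\epsilon\in(0,1)$, one procedure with $O_\epsilon(s\log(en/s))$ measurements satisfies*

$$\mathbb E\|\hat x-x\|^2\le C_\epsilon\,s\sigma^2\Big(e^{-(1-\epsilon)\mu^2/2}+\frac sn\Big) \tag{4}$$

*for all $\mu\ge0$ and all $s$-sparse $x$ whose nonzero entries have magnitude at least $\sigma\mu$. Conversely, for $\mu>1$, every procedure has mean squared error at least*

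$$c_{\epsilon,D}\,s\sigma^2\Big(e^{-(1+\epsilon)\mu^2/2}+\frac sn\Big)$$

*on some $s$-sparse signal with nonzero entries in $[\sigma\mu,D\sigma\mu]$.*

Bound (4) improves all three cases of [1], with no condition on signs, dynamic range or sparsity level. The mean squared error is $O(s\sigma^2)$ at every SNR. In cases 1 and 2 it is $o(s\sigma^2)$, and Markov's inequality recovers the stated probabilities. The probability in case 3 is also retained, because our error is at most $\|x\|^2$ plus the noise of Step 5, whose mean is $O(s^2\sigma^2/n)$.

Corollary 2 also gives a sharp threshold. Fix $\delta>0$ and let $n/s\to\infty$. Mean squared error $O(s^2\sigma^2/n)$, the order available when the support is known *before* sensing, is attainable if $\mu^2\ge(2+\delta)\log(n/s)$. It is unattainable if $1<\mu^2\le(2-\delta)\log(n/s)$.

Finally, neither the $\epsilon$ nor a logarithmic number of measurements can be avoided in Theorem 1.

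**Proposition 1.** *Fix any constant $C$ in place of $C_\epsilon$ in (3).*

1. *For all large $n$, no procedure satisfies (3) with $\epsilon=0$ for all $1$-sparse $x$.*
2. *Fix $\epsilon\in(0,1)$. For all large $n$ and all $s\ge2$, a procedure satisfying (3) for all $s$-sparse $x$ needs $m\ge c_\epsilon(s+\log n)$.*

## IV. Extensions and Conclusions

Since $k(x)^2/n\le k(x)$, Theorem 1 with $\epsilon=1/2$ gives

$$\mathbb E\|\hat x-x\|^2\le C\Big(\frac{\sigma^2}{n}+\sum_i\min\{x_i^2,\sigma^2\}+t_s(x)^2\Big).$$

This removes the logarithm from the oracle inequality (2) and extends it to all vectors. For example, if the $i$th largest magnitude is at most $\rho\,i^{-1/q}$ with $0<q<2$, the error is $O_q(\rho^q\sigma^{2-q}+\rho^2s^{1-2/q}+\sigma^2/n)$. All statements carry over to any orthonormal basis, because rotations preserve both energy and error.

Two gaps remain. The constant $C_\epsilon$ from our proof is exponential in a power of $1/\epsilon$, and we make no claim about practical performance. Also, the number of measurements is shown to have optimal order only for bounded $s\ge2$. In general, the number needed for (3) lies between $s+\log n$ and $s\log(en/s)$, up to constants.

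## V. Appendix

Rescale so that $\sigma=1$. Write

$$t_s=t_s(x),\qquad \tau=t_s/\sqrt s,\qquad v=x-\tilde x,\qquad F_a=\sum_ix_i^2e^{-ax_i^2/2}.$$

Every entry outside the $2s$ largest has magnitude at most $\tau$. Also $\log n\le sL\le n$.

We say that $X$ has *proxy* $\nu$ if $\mathbb Ee^{\theta X}\le e^{\nu\theta^2/2}$ for all real $\theta$. In that case each one-sided tail at $t\ge0$ has probability at most $e^{-t^2/2\nu}$, and $\mathbb Ee^{X^2/4\nu}\le\sqrt2$. For a standard normal $\xi$ we also use $\Pr(|\xi|>t)\le e^{-t^2/2}$.

### A. Lemmata

Lemmas 1–4 treat Steps 1–4 in order, and the first three assume $936ps\le\eta n$. Lemma 5 is used for the lower bound.

**Lemma 1.** *The pilot error satisfies*

$$\mathbb E\big[\|v\|^2\,\mathbf 1\{\|v\|^2>7000sL/\eta\}\big]\le546\,t_s^2+\frac{2160}{\eta n}.$$

*Proof:* Write $y=Bx_{[s]}+z$, where $z=B(x-x_{[s]})+w/\sqrt\eta$, and put $\zeta=\max_{|U|\le2s}\|B_U^Tz\|$. We first repeat the standard contraction argument [14], [15]. Let $g=u^h+B^T(y-Bu^h)$ and $U=\operatorname{supp}x_{[s]}\cup\operatorname{supp}u^{h+1}$. Since $u^{h+1}$ is a best $s$-term approximation of $g$, we have $\|u^{h+1}-g_U\|\le\|x_{[s]}-g_U\|$. Moreover,

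$$g-x_{[s]}=(I-B^TB)(u^h-x_{[s]})+B^Tz.$$

The restricted isometry property therefore gives

$$\|u^{h+1}-x_{[s]}\|\le2\|(g-x_{[s]})_U\|\le\tfrac12\|u^h-x_{[s]}\|+2\zeta.$$

The case $h=0$ implies $\|x_{[s]}\|\le2\|u^1\|+4\zeta$. At the stopping index, then,

$$\|\tilde x-x_{[s]}\|\le2^{-h}\|x_{[s]}\|+4\zeta\le2+6\zeta.$$

Let $\chi$ be the largest norm of a projection of $w$ onto the span of $2s$ columns of $B$. Then

$$\zeta^2\le\tfrac52\big(\|B(x-x_{[s]})\|^2+\chi^2/\eta\big),\qquad \mathbb Ee^{\chi^2/4}\le\binom n{2s}2^s\le e^{2sL}.$$

Hence $\mathbb E(\chi^2-12sL)_+\le4e^{-sL}\le4/n$. The random signs and unit columns give $\mathbb E\|B(x-x_{[s]})\|^2=t_s^2$. From $\|v\|\le t_s+2+6\zeta$ we obtain $\|v\|^2\le3252sL/\eta+\Theta$, where

$$\Theta=3t_s^2+270\|B(x-x_{[s]})\|^2+\frac{270}{\eta}(\chi^2-12sL)_+.$$

On the event in the statement, $\|v\|^2\le2\Theta$. Finally, $\mathbb E\Theta\le273t_s^2+1080/(\eta n)$. ∎

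**Lemma 2.** *Let $\mathcal E_1=\{\|v\|^2\le m_1/p^2\}$ and $\mathcal E=\mathcal E_1\cap\{\|r\|\le4\sqrt{m_1}\}$. Then $\Pr(\mathcal E_1\setminus\mathcal E)\le e^{-m_1}$. If $6ps\le N\le n$ and $|x_i|>2p\tau/\eta$, then*

$$\Pr\big(\mathcal E,\ i\notin\mathcal T(N)\big)\le2\,(6n/N)^p\,e^{-(1-\epsilon)x_i^2/2}.$$

*Proof:* Condition on an outcome of Step 1 in $\mathcal E_1$. The entries of $r=Gv+w/\sqrt{\gamma_0}$ are independent and have proxy $\nu=\eta+1/\gamma_0\le2$. Thus

$$\Pr(\|r\|^2>16m_1)\le(\sqrt2\,e^{-2})^{m_1}\le e^{-m_1}.$$

Put $\mu=|x_i|$. If $i\notin\mathcal T(N)$, then either $|Z_i|\le\eta\mu$, or at least $N$ indices $l$ have $|Z_l|>\eta\mu$.

For the first possibility, the columns $G_l$ have unit norm, so

$$Z_i-x_i=\sum_{l\ne i}\langle G_i,G_l\rangle v_l+\langle G_i,w\rangle/\sqrt{\gamma_0}.$$

Given $G_i$, this has proxy $\|v\|^2/m_1+1/\gamma_0\le\nu$. Since $(1-\eta)^2/\nu\ge(1-\eta)^3(1-4\eta)\ge1-\epsilon$,

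$$\Pr(|Z_i|\le\eta\mu)\le e^{-(1-\epsilon)\mu^2/2}. \tag{5}$$

For the second possibility, let $Q$ be the union of $\operatorname{supp}\tilde x$ and the indices of the $2s$ largest entries of $x$. For $l\notin Q$ we have $v_l=x_l$, $|x_l|\le\tau$ and $Z_l=\langle G_l,r\rangle$. Fix $U\subset Q^c$ with $|U|=p$, and set

$$r^U=r-\sum_{l\in U}x_lG_l.$$

This vector is independent of $(G_l)_{l\in U}$, and $\|r-r^U\|\le p\tau$. By hypothesis $p\tau\le\eta\mu/2$. Since $\tilde x$ is $s$-sparse, we also have $p\tau\le p\|v\|\le\sqrt{m_1}$.

Suppose that $\mathcal E$ holds and $|Z_l|>\eta\mu$ for all $l\in U$. Then $\|r^U\|\le5\sqrt{m_1}$, and $|\langle G_l,r^U\rangle|>\eta\mu/2$ for all $l\in U$. Given such an $r^U$, these inner products are independent with proxy $25$. The supposed event therefore has probability at most

$$\big(2e^{-\eta^2\mu^2/200}\big)^p\le2^pe^{-\mu^2/2}.$$

If $N$ indices have $|Z_l|>\eta\mu$, then at least $N-3s\ge N/2$ of them lie outside $Q$. So at least $\binom{\lceil N/2\rceil}{p}$ sets $U$ consist entirely of such indices. By Markov's inequality, this occurs together with $\mathcal E$ with probability at most

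$$\frac{\binom np}{\binom{\lceil N/2\rceil}p}\,2^pe^{-\mu^2/2}\le\Big(\frac{2n}{N/2-p}\Big)^pe^{-\mu^2/2}\le\Big(\frac{6n}{N}\Big)^pe^{-\mu^2/2}.$$

Adding (5) completes the proof. ∎

**Lemma 3.** *Let $\Delta^2=\tau^2+60/\lambda$. Condition on everything before the $j$th sketch. If $i\in\mathcal I^{(j-1)}$ and $|x_i|>\tau+2\Delta$, then*

$$\Pr(i\notin\mathcal W^{(j)})\le3(n/N_j)e^{-d_j}.$$

*Proof:* Consider an index $l\in\mathcal I^{(j-1)}$ and one repetition. With probability at least $59/60$, no other index among the $s$ largest shares its bucket. The error due to the remaining entries and the noise has second moment at most $t_s^2/(60s)+1/\lambda=\Delta^2/60$. Hence the estimate errs by more than $\Delta$ with probability at most $1/30$.

Call $l$ *bad* if $|W_l-x_l|>\Delta$. This requires at least half of the repetitions to err, so it has probability at most $(4/30)^{d_j/2}\le e^{-d_j}$.

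If $i$ is neither bad nor selected, then $N_j$ indices have $|W_l|>\tau+\Delta$. At least $N_j-2s\ge N_j/2$ of these are bad. By Markov's inequality this has probability at most $2ne^{-d_j}/N_j$. Add the probability that $i$ is bad. ∎

**Lemma 4.** *For any fixed $\mathcal U^{(0)}$, Step 4 uses at most $2|\mathcal U^{(0)}|$ rows and energy $72|\mathcal U^{(0)}|$. Its output satisfies*

$$\mathbb E\|x_{\mathcal U^{(0)}\setminus\hat{\mathcal S}}\|^2\le e^8F_1,\qquad \mathbb E|\hat{\mathcal S}|^2\le4k(x)^2+28.$$

*Proof:* Round $l$ samples at most $2^{1-l}|\mathcal U^{(0)}|$ indices, and $\sum_{l\ge1}\gamma_l2^{1-l}=72$. This proves the resource bounds.

Since $\gamma_l/8\ge l$, an entry with $|x_i|>4$ is removed with probability at most $\sum_le^{-\gamma_lx_i^2/8}\le2e^{-x_i^2}$. For $|x_i|\le4$, use $1\le e^8e^{-x_i^2/2}$. The first inequality follows.

Let $H_l$ count the indices of $\mathcal U^{(l)}$ with $|x_i|\le1$, with $H_l=0$ if round $l$ is not run. Given the past and $|\mathcal U^{(l-1)}|=u$, this count is dominated by a $\mathrm{Bin}(u,e^{-\gamma_l/2})$ variable. Let $l_*$ be the least $l\ge1$ with $\gamma_l\ge2\log n$. Then $\mathbb EH_{l_*}^2\le2$.

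If the step stops in round $l$, then $|\hat{\mathcal S}|\le k(x)+H_l$. If in addition $l<l_*$ and $H_l>k(x)$, the stopping rule forces $H_l>|\mathcal U^{(l-1)}|/4$. Therefore

$$|\hat{\mathcal S}|^2\le4k(x)^2+4H_{l_*}^2+4\sum_lH_l^2\,\mathbf 1\{H_l>|\mathcal U^{(l-1)}|/4\}.$$

For $u\ge1$, the conditional mean of the $l$th summand is at most

$$u^22^ue^{-\gamma_lu/8}\le(8e^{-\gamma_l/8})^u\le8e^{-l},$$

because $\gamma_l\ge18>8\log8$. These bounds sum to less than $5$. ∎

**Lemma 5.** *Let $u$ be uniform on $[-\frac12,\frac12]^{2m}$. Any estimate $\hat u$ formed deterministically from $m$ adaptive noiseless linear measurements has $\mathbb E\|\hat u-u\|^2\ge m/1250$.*

*Proof:* By Gram–Schmidt, replacing redundant queries if needed, we may assume that the queries are orthonormal. Let $y\in\mathbb R^m$ be the answers. Complete the queries to an orthonormal basis depending on $y$, and let $z\in\mathbb R^m$ hold the remaining coordinates of $u$.

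The map $u\mapsto(y,z)$ is a composition of maps that each fix some initial coordinates and apply to the others an orthogonal matrix depending only on the fixed ones. By Fubini's theorem it preserves Lebesgue measure.

Points of the cube with $\|\hat u-u\|\le\sqrt m/25$ are mapped to pairs with $\|y\|\le\sqrt{m/2}$ and with $z$ in a ball of radius $\sqrt m/25$ determined by $y$. A ball of radius $\rho$ in $\mathbb R^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. These points therefore have measure at most $(\sqrt2\,\pi e/25)^m\le1/2$. ∎

### B. Proof of Theorem 1

Assume first that $936ps\le\eta n$.

*Resources.* We have $|\mathcal I^{(j)}|\le2N_j\le2(ne^{-2^j}+6ps)$ for $j\ge1$, and $\sum_{j\le J}2^j\le4L$. Since $\sum_{j\ge2}2^je^{-2^{j-1}}<1$ and $sL\le n$, Step 3 uses energy at most

$$6\lambda(p+1)(3n+24psL)\le144\lambda(p+1)^2n=\eta n.$$

It takes at most $720(p+1)sL$ rows. Since $|\mathcal U^{(0)}|\le13ps$, Step 4 uses energy at most $936ps\le\eta n$, and Steps 4 and 5 together take at most $39ps$ rows. Steps 1, 2 and 5 use energy at most $\eta n$, $(1-4\eta)n$ and $\eta n$. The totals are thus at most $n$ in energy, $O_\epsilon(sL)$ rows and $O(\log\log n)$ rounds.

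*Large entries.* Put $K=2p/\eta+2\sqrt{60/\lambda}$, and call $i$ *large* if $|x_i|>K(1+\tau)$. Lemmas 2 and 3 both apply to such an index.

If $i\notin\mathcal I^{(J)}$, there is a $j$ for which $i\in\mathcal I^{(j-1)}$, $i\notin\mathcal T(N_j)$ and $i\notin\mathcal W^{(j)}$. The first two conditions and $\mathcal E$ are determined before the $j$th sketch. Hence

$$\Pr(\mathcal E,\ i\notin\mathcal I^{(J)})\le e^{-(1-\epsilon)x_i^2/2}\sum_{j=1}^J\Big(\frac{6n}{N_j}\Big)^{p+1}e^{-d_j}\le e^{-(1-\epsilon)x_i^2/2}. \tag{6}$$

The last step uses $6n/N_j\le e^{2\cdot2^j}$ and $d_j=3(p+1)2^j$.

*Other entries.* An index that is not large has $|x_i|\le2K$ or $|x_i|\le2K\tau$. The squared entries of the first kind sum to at most $e^{2K^2}F_{1-\epsilon}$. Separating the $s$ largest entries from the rest shows that those of the second kind sum to at most $(4K^2+1)t_s^2$.

*The event $\mathcal E^c$.* Because $\mathcal U^{(0)}$ contains $\operatorname{supp}\tilde x$, the squared norm of $x$ outside $\mathcal U^{(0)}$ never exceeds $\|v\|^2$. Lemma 1 and the choice of $m_1$ bound its contribution on $\mathcal E_1^c$. By Lemma 2, its contribution on $\mathcal E_1\setminus\mathcal E$ is at most $m_1e^{-m_1}\le1/n$.

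Combining these bounds with (6) gives

$$\mathbb E\sum_{i\notin\mathcal U^{(0)}}x_i^2\le C_\epsilon\big(F_{1-\epsilon}+t_s^2+1/n\big).$$

Step 5 uses fresh samples, so

$$\mathbb E\|\hat x-x\|^2=\mathbb E\sum_{i\notin\hat{\mathcal S}}x_i^2+\frac{\mathbb E|\hat{\mathcal S}|^2}{\eta n}. \tag{7}$$

Lemma 4 now yields (3).

*The case $936ps>\eta n$.* Here $O(n)$ rows are allowed. Sample every coordinate at precision $\gamma_0$, and let $\mathcal U^{(0)}$ contain those whose sample exceeds $\theta$ in magnitude. Choose $\theta=\theta(\epsilon)$ so that an entry with $|x_i|\le1$ passes with probability at most $\eta/288$. If $|\mathcal U^{(0)}|\le\eta n/72$, run Steps 4 and 5. Otherwise run Step 5 with $\hat{\mathcal S}=\{1,\dots,n\}$. The energy is at most $n$ in both branches.

An entry with $|x_i|\ge\theta/\eta$ misses $\mathcal U^{(0)}$ with probability at most $e^{-\gamma_0(1-\eta)^2x_i^2/2}\le e^{-(1-\epsilon)x_i^2/2}$. The squares of the smaller entries sum to $O_\epsilon(F_{1-\epsilon})$. So Lemma 4 and (7) handle the first branch.

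The second branch has conditional mean squared error $n/\eta$. If $k(x)\ge\eta n/144$, this is $O_\epsilon(k(x)^2/n)$. Otherwise the branch requires at least $\eta n/144$ entries with $|x_i|\le1$ to pass. By Hoeffding's inequality this has probability at most $e^{-2n(\eta/288)^2}$, so the branch contributes $O_\epsilon(1/n)$. ∎

### C. Proof of Theorem 2

Let $R$ be the supremum in the theorem, which we may assume finite. Let $V_i$ be the squared norm of column $i$ of $A$, and let $P_u$ be the law of the observations and private randomness under the signal $u$. The chain rule gives

$$\mathrm{KL}(P_u\,\|\,P_{u+be_i})=\tfrac12b^2\,\mathbb E_uV_i. \tag{8}$$

It suffices to bound each of the three terms by a constant multiple of $R$. The first argument adapts the change of measure used for support recovery in [9], [10]. The second is Assouad's method, applied to adaptive designs as in [7].

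*Overlooked entries.* Let $f(b)=b^2e^{-(1+\epsilon)b^2/2}$, $\eta=\epsilon/10$, $q=\lceil\eta n\rceil$ and $n'=n-q+1\ge(1-\eta)n$. Let $b_1,\dots,b_q$ be the entries of $x$ with the largest values of $f$, so that $\sum_lf(b_l)\ge\eta F_{1+\epsilon}$.

Draw distinct positions $\pi_1,\dots,\pi_q$ uniformly. Let $P$ be the joint law of the positions and the data under the signal $\sum_lb_le_{\pi_l}$. Let $P^{(l)}$ be the same law with the $l$th term of the signal omitted. All these signals belong to $\mathcal N_D(x)$.

Under $P^{(l)}$, given the other positions, $\pi_l$ is uniform over the $n'$ free locations and independent of the data. Hence, using (8),

$$\mathrm{KL}(P^{(l)}\|P)\le\frac{b_l^2}{2(1-\eta)},\qquad \mathbb E^{(l)}\hat x_{\pi_l}^2\le\frac R{n'}.$$

The indices with $b_l^2\le4R/(\eta n')$ contribute at most $5R/\eta$ to $\sum_lf(b_l)$. For any other $l$, the event $\mathcal G_l=\{|\hat x_{\pi_l}|\le|b_l|/2\}$ has $P^{(l)}(\mathcal G_l)\ge1-\eta$. Data processing gives

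$$P^{(l)}(\mathcal G_l)\log\frac1{P(\mathcal G_l)}\le\mathrm{KL}(P^{(l)}\|P)+\log2.$$

Since $(1-\eta)^{-2}\le1+\epsilon$, it follows that $P(\mathcal G_l)\ge\frac14e^{-(1+\epsilon)b_l^2/2}$. Because $R\ge\sum_l(b_l^2/4)P(\mathcal G_l)$, these indices contribute at most $16R$. Altogether, $\eta F_{1+\epsilon}\le(16+5/\eta)R$.

*Sharing the budget.* Suppose that $k=k(x)\ge1$, and set $\delta=\min\{D-1,\frac12\}\sqrt{k/n}$. For $\omega\in\{0,1\}^k$, move the $i$th entry of magnitude above $1$ away from zero by $\delta\omega_i$. The resulting signals lie in $\mathcal N_D(x)$.

By (8), the divergence between the laws at $\omega$ and at $\omega$ with bit $i$ flipped, averaged over $\omega$ and $i$, is at most $\delta^2n/(2k)\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. For each such pair, the two mean squared errors in that coordinate sum to at least $\delta^2/4$ times one minus this distance. Averaging gives $R\ge3k\delta^2/32=c_Dk^2/n$.

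*Compression.* Order the entries so that $|x_1|\ge\dots\ge|x_n|$. Draw

$$x_i'=x_i\Big(\frac{D+1}2+(D-1)u_i\Big),$$

with $u_i$ i.i.d. uniform on $[-\frac12,\frac12]$. For $b\le\lfloor n/2m\rfloor$, consider the $b$th block of $2m$ consecutive indices. Condition on the $u_i$ outside the block, the noise and the private randomness. The estimate is then a function of $m$ adaptive noiseless measurements of the $u_i$ in the block.

By Lemma 5, the mean squared error on the block is at least $(D-1)^2x_{2mb}^2\,m/1250$. Since $\sum_b2m\,x_{2mb}^2\ge t_{2m}(x)^2$, we conclude that $R\ge(D-1)^2t_{2m}(x)^2/2500$. ∎

### D. Proofs of the Corollaries and Proposition 1

*Corollary 1.* Let $a=1-\epsilon$ and $x'\in\mathcal N_D(x)$. The sum in $\Psi_a(x')$ is at most $D^2F_a$. Also $k(x')\le k(x)+k'$, where

$$k'=\#\{i:1/D<|x_i|\le1\}\le\sqrt e\,D^2F_a.$$

As $k'^2/n\le k'$, we get $\Psi_a(x')\le C_D\Psi_a(x)$. If $\|x\|^2\ge1/n$, then $1/n\le\sqrt e\,\Psi_a(x)$, as one sees by treating $k(x)=0$ and $k(x)\ge1$ separately. Now apply Theorem 2, and Theorem 1 with any $s$ for which $x$ is $s$-sparse. The choice $s=n$ is always available. ∎

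*Corollary 2.* Apply Theorem 1 with $\epsilon/2$, and note that $b^2e^{-\epsilon b^2/4}\le4/\epsilon$. For the converse, apply Theorem 2 to a vector with $s$ entries equal to $\mu$ and the rest zero. ∎

*Proposition 1.* Pad $A$ with zero rows so that it has exactly $m$. Both parts use

$$\frac{dP_x}{dP_0}=\exp\big(\langle Ax,y\rangle-\tfrac12\|Ax\|^2\big).$$

1) Suppose that such procedures exist along a sequence $n\to\infty$. Let $i$ be an independent uniform index. Put $M=\langle A_i,y\rangle$, $V=\|A_i\|^2$ and $\mathcal G=\{|\hat x_i|\le1/2\}$. Then $\mathbb E_0V\le1$, and (3) at $x=0$ gives $P_0(\mathcal G)\to1$. For fixed $|\mu|\ge1$, (3) at $x=\mu e_i$ gives

$$\limsup_n\mathbb E_0\big[e^{\mu M-\mu^2V/2}\mathbf 1_{\mathcal G}\big]\le4Ce^{-\mu^2/2}. \tag{9}$$

Average (9) over $\pm\mu$ and use $\cosh\ge1$. For each $\delta>0$ this yields $\limsup_nP_0(V\le1-\delta)\le4Ce^{-\delta\mu^2/2}$. Since $\mu$ is arbitrary and $\mathbb E_0V\le1$, we have $V\to1$ in probability.

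Under $P_0$, the variable $M$ is a sum of independent standard normals with coefficients determined by the past, and $V$ is the sum of the squared coefficients. Generating the summands as successive Brownian increments realizes $M$ as a standard Brownian motion evaluated at time $V$. By path continuity, $(M,V)$ converges in law to $(\xi,1)$ with $\xi$ standard normal. Fatou's lemma then shows that the left side of (9) is at least $1$, a contradiction for large $\mu$.

2) If $2m<s$, take $x$ with $s$ equal nonzero entries and let them tend to infinity. On $\mathcal N_2(x)$ the bound (3) stays bounded, while the bound of Theorem 2 diverges. Hence $m\ge s/2$.

Next let $a=1-\epsilon$, $\delta^2=a/2$ and $\mathcal G=\{\|\hat x\|\le1\}$. For $i\ne j$, put $x^{ij}=\sqrt{\log n}\,(e_i-e_j)$. By (3),

$$P_{x^{ij}}(\mathcal G)=O(n^{-a/2}\log n).$$

For large $n$, the event $\mathcal G\cap\{\|A\|_F^2\le4n\}$ has $P_0$-probability at least $1/2$. On this event, at least $n/2$ columns lie in the ball of radius $3$ in $\mathbb R^m$. That ball can be partitioned into at most $\Gamma=(13/\delta)^m$ sets of diameter at most $\delta$.

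If $\Gamma\le n/4$, the Cauchy–Schwarz inequality gives at least $n^2/(8\Gamma)$ ordered pairs $i\ne j$ with $\|A_i-A_j\|\le\delta$. For each such pair, the likelihood ratios of $x^{ij}$ and $x^{ji}$ average to at least $n^{-\delta^2/2}$. Summing over pairs and integrating under $P_0$ gives

$$\max_{i\ne j}P_{x^{ij}}(\mathcal G)\ge\frac{n^{-a/4}}{16\,\Gamma}.$$

Thus either $\Gamma>n/4$ or $\Gamma=\Omega(n^{a/4}/\log n)$. In both cases $m\ge c_\epsilon\log n$ for large $n$. Together with $m\ge s/2$, this proves the claim. ∎
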